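# Enforcing k-Connectivity in Multi-robot Systems: Tight Movement Guarantees with a Small Range Margin

Claude

*Autonomous unpublished manuscript*

**Abstract.** A robot network survives any k−1 failures exactly when its communication graph is k-connected. Let OPT be the smallest maximum displacement with which a team of point robots of range R can reach such a configuration. We give a deterministic polynomial-time algorithm that, for every k ≥ 2 and 0 < ε ≤ 1, moves each robot by O((OPT+R)/ε) and ends in a configuration that is k-connected at range (1+ε)R. The hidden constant is absolute. The workspace may be any geodesic metric space, with motion and communication measured in the same metric. Robots may share a position, and only the final graph is constrained. Unless P = NP, the factor 1/ε is optimal for this class of workspaces, already for making a connected team on a metric graph biconnected.

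## I. Introduction

Teams of mobile robots rely on short-range links to coordinate, and the loss of one member can split a team that is merely connected. Zareh, Sabattini and Secchi [1] therefore asked how to drive a connected team to a biconnected configuration. They proposed a gradient law for the third-smallest eigenvalue of a perturbed Laplacian and left its convergence rate open. Behind that question lies a more basic one: can fault tolerance be enforced almost as quickly as the initial positions allow? With a common speed limit, the time needed is proportional to the longest move. We write OPT for its minimum.

Early movement rules for biconnectivity [2], [3] have no approximation guarantee. Demaine et al. [4] began the systematic study of movement minimization. For ordinary connectivity on graphs, Berman, Demaine and Zadimoghaddam [5] obtained a constant ratio. In the plane, Anari et al. [6] obtained a ratio linear in the number n of robots. For k-connectivity, Engin and Isler [7] proved a ratio proportional to the diameter of a k-connected graph on the initial positions, which can be linear in n. Ishat-E-Rabban et al. [8] gave an exact program for small teams and a heuristic for large ones, and listed an approximation guarantee as future work. The recent solver in [9] uses branch and bound for k = 1. We know of no earlier polynomial-time guarantee independent of n for any k ≥ 2, with or without a margin on the range.

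In this paper we prove that a small margin suffices, and we determine its price.

- For every k ≥ 2 and in every geodesic space, k-connectivity at range (1+ε)R can be reached in polynomial time with moves of length O((OPT+R)/ε) (Theorem 1). The constant does not depend on n, k or the space.
- Unless P = NP, the coefficient of OPT cannot be o(1/ε), even for k = 2 and a connected team on a metric graph (Theorem 2).

Equivalently, the algorithm meets the true range and competes with the best plan that keeps a relative safety margin of about ε on its links.

The main idea is that, at large scale, biconnectivity already governs every k. It suffices to build a connected backbone whose links are either k or ⌈k/2⌉ robots thick, with every link of the second kind on a cycle. The difficulty is to find the robots for each link nearby. Losing a constant factor in this count could force moves of order n.

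Placing groups of relays along segments follows Bredin et al. [10], and filling target positions by a matching is standard in movement problems [4], [5]. We build the backbone as an ear decomposition, using the coarse Menger theorem for two paths [11]–[13].

Section II fixes notation and Section III states the problems. Section IV contains the algorithm and the lower bound. Section V gives two examples, and Section VI concludes.

## II. Preliminaries

A graph is *k-connected* if it has more than k vertices and stays connected after any k−1 or fewer are deleted. *Biconnected* means 2-connected. In a graph Γ, we write δ for hop distance and N_r(S) for the set of vertices within r hops of S.

**Lemma 1** (coarse Menger theorem [11]–[13]). *Let S and T be nonempty vertex sets of a connected graph, and let r ≥ 1 be an integer. In polynomial time one can find either two S–T paths at distance at least r from each other, or a vertex w such that N_{161r}(w) meets every S–T path.*

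Statement 3.4 of [13] gives two paths at distance at least 3, or a ball of radius 161. Applying it to the r-th power of the graph and expanding edges into shortest paths gives the form above. The running time is not stated in [13], but the proof there is a polynomial algorithm. It uses only shortest paths, components, greedy or inclusion-minimal selections among linearly many intervals, and the list of connected sets with at most eight vertices.

## III. Problem Statement

The robots V = {1,…,n} are points p_1,…,p_n of a geodesic metric space (X,d). Examples are normed spaces, roadmaps, and polygonal environments with the shortest-path metric. As in [8], collisions are ignored. The graph G_ρ(p) joins i and j when d(p_i,p_j) ≤ ρ. We scale so that R = 1, write d_ij = d(p_i,p_j), and assume 2 ≤ k < n.

**Definition 1.** OPT is the infimum of max_i d(p_i,q_i) over all configurations q for which G_1(q) is k-connected.

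**Problem 1.** Given 0 < ε ≤ 1, find p′ such that G_{1+ε}(p′) is k-connected and the longest move is bounded in terms of OPT and ε alone.

**Problem 2.** Determine the best dependence on ε that is achievable in polynomial time.

Our algorithm reads only the distances d_ij, and arithmetic on them has unit cost. It specifies each destination as a point on a geodesic between two initial positions.

## IV. Main Contribution

The solution of Problem 1 has three parts.

a) We describe backbones that give k-connectivity once they are staffed with robots.

b) We show that a good solution, although unknown, forces many robots to lie near every path of a known proximity graph.

c) We build a backbone whose links draw on disjoint sets of nearby robots.

Throughout, O(·) hides absolute constants, and

a = ⌈k/2⌉, H = 2·10⁵, b = 1000H, g = 3b.

The integer L ≥ 3g is a multiple of 3, of order 1/ε, to be fixed in the proof of Theorem 1.

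### A. Backbones

**Definition 2.** A *backbone* is a connected multigraph whose vertices, called *stations*, are located at initial robot positions. Each link e is either *thick*, with width w_e = k, or *thin*, with width w_e = a. No thin link is a bridge. If d_e is the distance between the ends of e, its *demand* is w_e d_e + 4k.

Put k *slots* at every station. Divide a geodesic for each link e into the fewest equal parts of length at most 1+ε, and put w_e slots at every interior division point. Allot each station to one incident link. Then e owns at most

w_e d_e/(1+ε) + 2k ≤ demand(e)/(1+ε)  (1)

slots.

**Lemma 2.** *If distinct robots fill all slots and the remaining robots stand at stations, the graph at range 1+ε is k-connected.*

*Proof.* Delete at most k−1 robots. Every station and every division point of a thick link keeps a robot. Since 2a ≥ k, at most one division point of a thin link becomes empty. That link is not a bridge, so all stations remain connected. Every other survivor is still joined to a station. ∎

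### B. Counting robots along paths

Fix an integer D > OPT and a configuration q such that Q = G_1(q) is k-connected and d(p_i,q_i) ≤ D for all i. The configuration q is used only in the analysis. The algorithm works with

Γ = G_{3D}(p).

From now on δ, N_r, paths and hop distances refer to Γ unless Q is named. The triangle inequality gives three facts:

- d_ij ≤ 3Dδ(i,j).
- d(q_i,q_j) ≤ 5Dδ(i,j).
- The ends of a Q-path with at most rD edges are within r hops in Γ. In particular, Q is a subgraph of Γ.

If every robot is fewer than L hops from robot 1, we gather the team there with moves O(LD). So assume otherwise. Then no ball of radius less than L/2 is all of V.

**Lemma 3.** *A ball of integer radius t in Q that is not all of V contains at least kt robots. In particular, |N_r(v)| ≥ krD for integers r < L/2.*

*Proof.* Each of the spheres of radii 1,…,t separates the center from a robot outside the ball. ∎

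The next estimate has the exact leading coefficient a, which is essential.

**Lemma 4.** *For every walk γ from u to v, we have |N_401(γ)| ≥ a(d_uv − 500D).*

*Proof.* Define the *level* of robot i as f(i) = ⌊d(q_u,q_i)⌋. It changes by at most 1 along an edge of Q and by at most 5D along an edge of Γ. Put m = f(v), so that m ≥ d_uv − 3D. We may assume m > 400D. Lemma 3 then applies to every Q-ball of radius at most 200D.

An *exit* is a robot exactly 301 hops from γ whose level lies in [100D, m−100D]. Its *window* consists of the 200D+1 levels within 100D of its own. A *covered run* is a maximal interval of levels in the union of the windows. A *free run* is a maximal interval of the remaining levels in [100D, m−100D].

*Free runs.* Call a level of a free run J *poor* if it contains fewer than a robots of N_301(γ). Suppose two poor levels of J differ by more than 5D. Then some vertex of γ has a level strictly between them.

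No robot of N_301(γ) strictly between these levels is an exit, so all its Q-neighbors belong to N_301(γ). The two poor levels therefore supply at most 2(a−1) < k robots that separate these robots from u in Q. This is impossible. Hence J has at most 6D poor levels, and it contains at least a(|J|−6D) robots of N_301(γ).

*Covered runs.* Partition a covered run I into intervals I′ with 200D ≤ |I′| ≤ 400D. Some vertex of γ has a level within 2.5D of the middle of I′. Its Q-ball of radius ⌈|I′|/2−4D⌉ ≥ 0.48|I′| has all its levels in I′ and lies in N_200(γ). Together these balls contain at least 0.48k|I| robots.

Next take a minimal cover of I by windows, ordered from left to right. Its odd-numbered members are pairwise disjoint, and so are its even-numbered members. One of these two families covers at least half of I. Around each corresponding exit take the Q-ball of radius 100D. It has at least 100kD ≥ 0.48k(200D+1) robots, all with levels in that window and between 201 and 401 hops from γ. This gives a further 0.24k|I| robots.

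Since k ≥ 3a/2, the number of robots of N_401(γ) with levels in I is at least

0.72k|I| ≥ 1.08a|I| ≥ a(|I|+6D).

The number of free runs exceeds the number of covered runs by at most one. Summing over all runs gives at least a(m−206D) robots. ∎

A path may return close to itself, so the neighborhoods of its parts can overlap. We remove such returns as follows.

Given a path γ, choose a shortest sequence x_0,…,x_m of its vertices, from its first vertex to its last, with consecutive terms at most 1000 hops apart. Then

δ(x_i,x_j) > 1000 whenever |i−j| ≥ 2.  (2)

Start at x_0. At x_i, if some j ≥ i+200 has δ(x_i,x_j) ≤ 2000, *jump* to the last such x_j. Otherwise *step* to x_{i+1}. Stop at x_m. The visited vertices form the *track* of γ.

Suppose some track vertices, including both ends, are *marked*. Make every jump a thick link. Make every maximal run of steps without a marked interior vertex a single thin link between its ends.

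We will give each link e a set U_e of robots, its *supply*. Its *deficit* is max{0, demand(e) − |U_e|}.

**Lemma 5.** *The links of a track have pairwise disjoint supplies within H hops of the track. Each supply is within O(1) hops of the part of the track represented by its link. A thin link starting at a marked vertex has deficit O(kD), and every other link has deficit zero.*

*Proof.* Consider a thin link from x_i to x_j. Put i′ = i+200 if x_i is marked. Otherwise x_i is the target of a jump, and we put i′ = i. Join x_{i′},…,x_{j−1} consecutively by shortest paths, and give the link the 401-neighborhood of this walk. If i′ ≥ j, give it the empty set.

This set is within 901 hops of the listed vertices. Listed indices of different links differ by at least 200, and every listed vertex is left by a step. Listed vertices of different links are thus more than 2000 hops apart, so the sets are disjoint. By Lemma 4 the deficit is at most

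aD(3000(i′−i+1) + 500) + 4k.

The same bound holds directly if i′ ≥ j. It is O(kD) in all cases, and at most 3504kD when x_i is unmarked.

Now consider a jump from x_i. Its demand is at most 6004kD. Take the 99 balls N_99(x_l) with l = i+2, i+4, …, i+198. By (2), they are disjoint from each other, from the balls of other jumps, and from all the sets above. They lie within H hops of x_i and contain at least 9801kD robots. Since 9801 ≥ 6004+3504, they can be divided so as to cancel the deficits of the jump and of the thin link, if any, that starts at its unmarked target. ∎

### C. Backbone construction

**Step 1: a tree of separated paths.** Initially robot 1 is the only *body* and the only *hub*. While some robot is at least L hops from the union of the bodies, do the following.

1. Choose a robot t exactly L hops from that union, and call it a *seed*.
2. Take a shortest path from t to a nearest body vertex y. Let x be its vertex g hops from y.
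3. Make the part from t to x a new body and the part from x to y a *connector*. Declare t, x and y hubs.

Bodies are shortest paths and are pairwise at least g hops apart. The hubs cut them into *segments*. Segments and connectors are the edges of an abstract tree 𝒯 on the hubs, rooted at robot 1. Every robot is within 2L hops of a hub. We also have the following property.

**(T)** A vertex of a segment that is at least g hops from both its ends is more than b hops from all other segments and all connectors.

Indeed, such a vertex is at least g hops from all other segments and all hubs, while every connector vertex is within g/2 hops of a hub.

**Step 2: ears.** We maintain the set W of vertices built so far, initially {1}. A robot that enters W twice is treated as two vertices. The operation Attach(x) has two cases.

- If δ(x,W) ≤ 2g, join x to a nearest vertex of W by a thick link.
- Otherwise use Lemma 1 to find two paths from N_g(x) to N_g(W) that are at least 3H hops apart. Shorten each so that it meets these sets only at its ends, and form its track. Use thick links to join x to the first vertex of each track, and the last vertex of each track to a nearest vertex of W.

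The thick links just named are called *ties*. In both cases, add x and any new track vertices to W.

Process the edges vu of 𝒯 away from the root, with v the parent of u, in one *round* each. For a connector, call Attach(u).

For a segment, let W_0 be the value of W at the start of the round. A *gate* is a vertex z of the segment such that δ(z,u) ≥ g, δ(z,W_0) ≥ g, and N_b(z) meets every path from u to W_0. If there is no gate, call Attach(u). Otherwise let z and z′ be the gates nearest to v and to u, respectively; they may coincide. Call Attach(z), add a thick link zz′ called a *neck*, put z′ in W, and call Attach(u).

**Step 3: links.** Divide each track with at least L vertices into consecutive *stretches* of between L and 2L vertices. Mark the first vertex of each stretch and every track vertex that is an end of a tie. Replace each track by its links, as in Lemma 5.

**Lemma 6.** *For any connected Γ, the construction succeeds and yields a backbone. Its links have length O(LD), every hub is a station, and distinct tracks are at least 3H hops apart.*

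*Proof.* In a connector round the first case of Attach applies. Suppose that in a segment round Lemma 1 returns a ball during Attach(x). Its radius is 483H < b/2.

Walk along the segment from x toward v. Since δ(x,W) > 2g, we pass the vertex g hops from x before first reaching N_g(W). The ball meets the subpath between these two places, say at y. Thus δ(y,u) ≥ g, δ(y,W) ≥ g, and N_b(y) meets every path from N_g(x) to N_g(W).

Every path from u to W_0 contains a path of this kind. This is clear if x = u, and for x = z it holds because z is a gate. Hence y is a gate. If x = z, then y is nearer to v than z is. If x = u and a neck was built, then z′ ∈ W, so y is nearer to u than z′ is. In the remaining case there was no gate at all. Each case is a contradiction.

Regard each step temporarily as a thin edge. Whenever Attach creates tracks, it adds two edge-disjoint routes from x to the connected graph already built. So every step lies on a cycle, and merging steps in Step 3 preserves this.

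A thin link has at most 2L steps, and all other links span at most L hops. Finally, a new track is at least g hops from the earlier set W and at least 3H hops from its companion. ∎

Give the track links the supplies of Lemma 5. These are disjoint across tracks by Lemma 6. Give each tie the empty supply, so that its deficit is O(kD). It remains to supply the necks.

**Lemma 7.** *Every neck has a supply within distance O(LD) of its ends and with deficit O(kD). These supplies are disjoint from one another and from the track supplies.*

*Proof.* Consider a neck e = zz′ built in the round of vu. Let A be the set of robots joined to W_0 by a path avoiding N_b(z). Let A′ be the set of robots joined to u by a path avoiding N_b(z′). Put Z = A ∪ A′ and

U_e = { i ∉ Z ∪ N_g({z,z′}) : d_iz ≤ d_e }.

Call N_b(z) and N_b(z′) the *gate balls*. A path that avoids both gate balls and meets Z lies entirely in Z. The set Z contains W_0 and u. By (T), it therefore contains every other segment.

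*Size.* Define levels by f(i) = ⌊d(q_z,q_i)⌋, and put m = f(z′) ≥ d_e − 3D. Let j be an integer with 5gD < j < m−5gD. Level j misses N_g({z,z′}), and its robots satisfy d_iz ≤ d_e. The two gate balls lie on opposite sides of this level, so they are disjoint.

Any Q-path from z to z′ has a subpath from N_b(z) to N_b(z′) whose interior avoids both balls. This interior contains a robot of level j. If the interior met A, we could go from W_0 to N_b(z′), then to z′, and along the segment to u, all without meeting N_b(z). This contradicts the fact that z is a gate. Symmetrically, the interior misses A′.

So the robots of U_e on level j separate z from z′ in Q, and there are at least k of them. Summing over j gives |U_e| ≥ kd_e − O(kD).

*Disjointness from track supplies.* Every track lies in Z, for the following reasons.

- Tracks of earlier rounds lie in W_0.
- A path used by Attach(z) avoids N_b(z). So does its shortest continuation to W_0, since δ(z,W_0) > 2g. Hence it lies in A.
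- In any later call Attach(x) that creates tracks, x is u or lies on another segment, so x ∈ Z. At that time z,z′ ∈ W and δ(x,W) > 2g. Thus N_g(x) and both new paths avoid the gate balls, and they lie in Z.

A robot within H hops of a track is therefore in Z or within b+H ≤ g hops of {z,z′}. It is not in U_e.

*Disjointness of two necks.* Let Z_1 belong to an earlier neck and Z_2 to a later one. The earlier gates are in W when the later round begins. They are therefore at least g > 2b hops from the later gates, and their gate balls lie in Z_2. The later gates are on another segment, so their gate balls lie in Z_1.

From any robot, follow a shortest path to the union of the four balls. It ends in a ball of one neck and avoids the balls of the other. The robot thus lies in Z_1 or Z_2, so it is not in both supplies. ∎

All deficits are now at most C_1kD, where C_1 is absolute and, in particular, independent of L. The range margin will pay for them.

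**Lemma 8.** *Each link with positive deficit can be assigned a set of at least kDL/3 robots within distance O(LD) of its ends, so that each robot is in the sets of at most 225 links.*

*Proof.* The *reserve* of a seed t is N_{L/3}(t). Seeds are at least L hops apart, so these reserves are disjoint. Each has at least kDL/3 robots.

The reserve of a stretch is its 1-neighborhood. By (2) and Lemma 6, a robot is within one hop of at most two track vertices. Hence such a reserve has at least kDL/2 robots, and every robot lies in at most three reserves in all.

A positive deficit occurs only at a neck, a tie, or a thin link starting at a marked vertex. Associate the round of vu with the seed whose iteration first made u a hub. Assign reserves as follows.

- A tie added at the final end of a new track with at least L vertices gets the reserve of that track's last stretch.
- Every other tie, and every neck, gets the reserve of the seed of its round.
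- A thin link starting at an end of a tie gets the reserve of one such tie.
- Any other thin link with a marked start begins a stretch, and gets the reserve of that stretch.

Segments and tracks with fewer than L vertices span O(L) hops, as do stretches. So each link is within O(L) hops of its reserve. A seed has at most three rounds, each with at most one neck and eight ties. Each tie accounts for at most two thin links. A seed's reserve is therefore used at most 75 times, and a stretch's reserve at most four times. ∎

### D. The movement guarantee

**Theorem 1.** *There are an absolute constant C and a deterministic polynomial-time algorithm with the following property. Given n robots in a geodesic space, 2 ≤ k < n and 0 < ε ≤ 1, it returns p′ such that G_{1+ε}(p′) is k-connected and*

max_i d(p_i,p′_i) ≤ C(OPT+1)/ε.

*Proof.* Let L be the least multiple of 3 that is at least max{3g, 1350C_1/ε}. First suppose that D > OPT, and build the backbone.

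Let each robot contribute 1/(1+ε) of itself to the link whose supply contains it, if there is one. Let it also contribute ε/450 to each link whose set in Lemma 8 contains it. Its total contribution is at most 1/(1+ε) + ε/2 ≤ 1.

From contributions of the second kind, a link with positive deficit receives at least

(ε/450)·kDL/3 ≥ C_1kD.  (3)

Every link e therefore receives at least demand(e)/(1+ε), which covers its slots by (1). All contributors are within distance C_2LD of an end of e, for an absolute constant C_2. By integrality of bipartite matching, distinct robots satisfying this distance condition can fill all slots. Send every other robot to its nearest station. All moves are O(LD), and Lemma 2 gives k-connectivity.

To find D, try the powers of two in increasing order, starting with the least D ≥ 1 for which Γ is connected. The construction and the matching test do not use q. Any successful trial gives a valid configuration with moves O(LD), and the first success has D ≤ max{1, 2·OPT}. There are O(log n) trials, since Γ is complete after that many doublings. ∎

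**Corollary 1.** *Each of the following can be achieved in polynomial time.*

a) *k-connectivity at range 1+ε with moves O(OPT/ε²).*

b) *k-connectivity at range exactly 1 with moves O((OPT+1)/ε), if at most εn additional robots may be placed freely.*

c) *In a normed space, k-connectivity at range exactly 1, without additional robots, with moves O(OPT + 1 + √((OPT+1)n/k)).*

*Proof.* a) If G_{1+ε}(p) is k-connected, do not move. Otherwise OPT ≥ ε/2, and Theorem 1 applies.

b) Divide the links into parts of length at most 1. Each link then owns at most as many slots as its demand. By (3), the deficits sum to at most εn/2 when D > OPT. Accept the first trial in which a maximum matching leaves at most εn slots empty, and fill those slots with new robots.

c) The graph produced by Theorem 1 is k-connected, so its hop diameter is at most 2n/k. Scaling the configuration by 1/(1+ε) about one robot adds at most 4εn/k to each move. Try all ε = 2^{−j} ≥ 1/n and keep the best result. ∎

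*Remark 1.* If G_1(p) is connected and messages are unrestricted in size, the robots can flood their labels and positions and then each compute the same plan. The number of rounds is linear in the hop diameter. Example 2 shows that this order is necessary for deterministic protocols that choose destinations before moving.

### E. Optimality of the dependence on ε

A *metric graph* is a finite graph whose edges are regarded as intervals of given lengths.

**Theorem 2.** *There are constants c, ε_0 > 0 with the following property. Fix 0 < ε ≤ ε_0 and K ≥ 0. Unless P = NP, no polynomial-time algorithm always achieves biconnectivity at range 1+ε with moves at most c·OPT/ε + K. This holds even if X is a metric graph and G_1(p) is connected.*

*Proof.* We use the PCP theorem in its bounded-degree form [14]. It concerns binary constraints over a fixed alphabet Σ, with boundedly many constraints per variable. It is NP-hard to distinguish satisfiable systems from those in which every assignment violates a fixed positive fraction of the constraints. We may assume that each constraint allows some pair.

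Replace each variable by a path of copies joined by equality constraints, with one copy per occurrence. Join these paths into a single cycle using constraints that allow every pair. The constraint multigraph F is now cubic and Hamiltonian. Since the original degrees were bounded, a constant gap η > 0 remains. Let N be the number of edges of F.

Take an integer θ ≥ 20/η, and put

s = 100θ, ℓ = ⌊ηθ/(20ε)⌋, ε_0 = η/(2·10⁵).

Then ℓ ≥ 100s.

*The instance.* For each vertex u of F take a clique on {u}×Σ with edges of length s. For each edge e = uv and each pair (α,β) that it allows, add a *lane* of length ℓ from (u,α) to (v,β). At every integer position strictly between 0 and ℓ, join the lanes of e pairwise by *rungs* of length s.

Fix α_0 ∈ Σ and put one robot at each (u,α_0). For each edge uv choose a lane (α,β), taking (α_0,α_0) on the Hamiltonian cycle. Put robots at arclengths 1,…,ℓ−1 on the route that goes from (u,α_0) to (u,α) and then follows that lane. The team is connected, and n ≤ ℓN.

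*Satisfiable systems.* Moves of at most 2s put the robots on the integer points of the lanes selected by a satisfying assignment. The resulting graph contains a spanning subdivision of F, so it is biconnected. Thus OPT ≤ 2s.

*Decoding a solution.* Suppose that moves of at most ℓ/20 give a biconnected graph at range 1+ε. We construct an assignment that violates fewer than ηN constraints.

Collapsing cliques and rungs gives a 1-Lipschitz projection of X onto F, where each edge of F has length ℓ. The initial projections leave gaps of at most s+1. Hence every open interval of length ℓ/8 in an edge contains a final projection.

Let m be the largest integer below ℓ/(1+ε). Divide each edge into m equal *cells*, assigning each boundary point to one adjacent cell. Cell lengths lie strictly between 1+ε and 2, so no communication link skips a cell.

If a cell is empty, every cell of the same edge at distance at least ℓ/8 from it holds two or more robots. Otherwise at most one deletion would cut off the robots between the two cells. An edge with an empty cell therefore holds at least 1.5m−6 > m+θ robots. In particular, every edge holds at least m.

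Call an edge *lean* if it holds at most m+θ robots. Since

n − mN ≤ (εℓ+1)N ≤ ηθN/10,

at most ηN/10 edges are not lean.

Let e = uv be lean. It has no empty cell, and at most θ of its cells hold more than one robot. Let x_{ue} be the robot in the singly occupied cell nearest to u. It projects within 3θ of u, and the cells before it hold at most 2θ robots. Define x_{ve} likewise.

The robots between these two communicate with the rest only through them. By biconnectivity, some path joins x_{ue} to x_{ve} through those robots. It gives a curve in X of length at most (1+ε)(m+θ) ≤ ℓ+2θ. At least ℓ−6θ of this length lies on lanes, so at most 8θ lies on rungs and cliques. Choose a point where the curve is on a lane over the midpoint of e. If that lane is (α,β), say that e *proposes* α to u and β to v.

On the part of X projecting to distance less than ℓ from u, define a map λ_u into the clique of u. It sends each lane to its end in that clique, and each rung linearly to the corresponding edge or vertex. It is constant along lanes and does not increase the length of a curve. The piece of our curve from x_{ue} to the chosen point stays in its domain. So λ_u(x_{ue}) is within 8θ of (u,α).

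Now suppose all three edges at u are lean. Consider the three robots x_{ue} together with the at most 6θ robots before them. The three lie in one component of the graph induced by this set. Otherwise one of them, say x_{ue} with e = uv, would be in a component containing neither of the others, and x_{ve} would be a cut vertex.

Any two of the three are thus joined by a curve of length at most (1+ε)(6θ+2) ≤ 8θ. The clique vertices proposed to u are then within 24θ < s of each other, so the proposals agree.

Give each such vertex its common proposal, and label the other vertices arbitrarily. A constraint can fail only if its edge, or one of at most four adjacent edges, is not lean. At most ηN/2 constraints fail.

Finally take c = η/320000, and take θ large enough in terms of K and ε. Then 2cs/ε + K ≤ ℓ/20. The assumed algorithm would move every robot by at most ℓ/20 on satisfiable systems, which is impossible on systems with gap η. It would therefore distinguish the two cases. ∎

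## V. Examples

**Example 1** (the widths matter). Let k be even, and place k/2 robots at each corner of a regular m-gon with unit sides. The graph is k-connected, so OPT = 0. A connected backbone passing within distance o(m) of every robot has length at least (1−o(1))m. If all its links were thick, it would need at least (2−o(1))n/(1+ε) robots. For fixed ε < 1, thick links alone therefore force moves of order m.

**Example 2** (global information is needed). Fix ε ≤ 1/2. In the plane, take circles of radius m centered at (±(m+ℓ/2), 0), joined by a horizontal segment of integer length ℓ. Place robots at unit spacing on the segment, including its ends, and at spacing just below 1 around the circles.

Team B has an additional chain of robots along the large semicircle joining the two outermost points. It is biconnected, so OPT = 0. In team A, these additional robots are stacked at one outermost point. Here OPT ≤ ℓ/2, since the circles can be made tangent and the segment collapsed.

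Suppose a deterministic protocol meets the bound of Theorem 1 and chooses its destinations after fewer than m rounds of neighbor communication. Let ℓ be large and m much larger. In team A, only robots within o(m) hops of the segment can reach the strip |x| < ℓ/6. They cannot distinguish A from B, so they move by at most C/ε.

The strip then holds at most ℓ/3 + 2C/ε + 1 robots. Biconnectivity requires two robots in every half-open vertical band of width 1+ε, hence at least 4ℓ/9 − O(1) in the strip. This is a contradiction. Both teams have hop diameter Θ(m).

## VI. Conclusions

With a relative range margin ε, any level of fault tolerance k ≥ 2 can be enforced in polynomial time with moves O((OPT+R)/ε). Unless P = NP, this dependence on ε is optimal over geodesic spaces. The constants in the proof are very large and were not optimized, so the result establishes what is achievable rather than a controller ready for deployment.

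Two questions remain open here. The lower bound uses metric graphs, and a better dependence on ε may be possible in Euclidean space. It would also be useful to keep the team connected throughout the motion, at the same order of cost.
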